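# Lag selection in near-linear time for slowly varying time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional density of a time series may depend on $s$ out of $d$ lags through an arbitrary interaction. With independent covariates, finding the relevant variables is believed to require a power of $d$ that grows with $s$. This paper shows that slow variation removes this obstacle. Suppose that the increments of the series are at most $\sigma$, and that the rescaled increment has a smooth conditional density bounded away from zero and infinity. From one trajectory of length $T\ge 2d$, a new procedure returns $O(s^2)$ lags in time $O(s^2T\log T)$. If $T$ is polynomially large in $s$ and $1/\sigma$, then with high probability these include every lag whose derivative-based importance exceeds $C\sigma$, where $C$ is polynomial in $s$. Neither stationarity nor mixing is assumed. If learning sparse noisy parities is hard, the order $\sigma$ cannot be improved by any procedure whose running time is polynomial with exponent independent of $s$. When every relevant lag is above the threshold, and under Sobolev and range conditions, a sequential FlexCodeTS built on the selected lags converges at a rate that does not involve $d$.

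**Keywords:** conditional density estimation, time series, lag selection, variable importance, computational thresholds

## 1 Introduction

A forecaster rarely knows which past values of a series are useful. It is therefore common to offer a density estimator many lags and let it choose among them. Grivol et al. (2023) do so with FlexCodeTS, a time series version of FlexCode (Izbicki and Lee, 2017). In their simulation of a linear autoregression, forest importance scores single out the relevant lags, and superfluous lags do little harm. Their explicit rate, $T^{-2\gamma/(2\gamma+1+d(\gamma+1/2))}$ for smoothness $\gamma$, still depends on the total number $d$ of lags. This leaves open whether lags can be selected quickly when the form of the dependence is unknown.

Existing answers either search over subsets of lags (Tschernig and Yang, 2000) or restrict the model to be linear (Nardi and Rinaldo, 2011; Basu and Michailidis, 2015) or additive (Huang and Yang, 2004). Guarantees for greedy methods ask for a very small $d$ (Lafferty and Wasserman, 2008), or that single splits make sufficient progress (Chi et al., 2022). Recent work on sparse distribution estimation for time series leaves the recovery of the relevant sets to future research (Huang et al., 2026).

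With independent covariates, there are good reasons for such restrictions. The general problem contains that of learning a noisy parity of $s$ bits, for which known algorithms take time $d^{\Omega(s)}$ (Feldman et al., 2009; Valiant, 2015). Even with unlimited computation, consistent selection in smooth regression needs $s$ to be at most logarithmic in the sample size (Comminges and Dalalyan, 2012).

This paper shows that both difficulties can be avoided for the lags of a slowly varying series. Consecutive lag vectors of such a series are small perturbations of each other, so the data contain something close to finite differences of the conditional density. We consider increments bounded by $\sigma$, with a sparse, smooth conditional density bounded above and below, and prove three results.

1. A procedure called *swap screening* retains every lag of importance above $C\sigma$, once $T\ge 2d$ is polynomially large in $s$ and $1/\sigma$. It runs in near-linear time, whatever the order of the interactions.
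2. Retaining every lag of importance above $c\sigma$, for a smaller constant $c$ depending on $s$, is at least as hard as learning sparse noisy parities.
3. If all relevant lags are above the first threshold, then under Sobolev and range conditions FlexCodeTS attains an $s$-dimensional rate, in time polynomial in $T$ with an exponent independent of $s$.

The idea that dynamics can defeat the parity obstacle is due to Bshouty et al. (2005), who learn Boolean functions from a random walk on the cube. Bresler et al. (2018) and Gaitonde et al. (2025) learn graphical models from Glauber dynamics, the latter with higher-order interactions. These are the closest earlier works. In them, an external random clock updates one coordinate at a time. In an autoregression, all coordinates move at every step and each response returns as a covariate, so no such experiment is supplied. We obtain one by exchanging neighbouring increments.

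Section 2 describes the method. Section 3 states the three results, and Section 4 gives examples. All proofs are in the Appendix.

## 2 Methodology

Let the data be $Y_0,\dots,Y_T\in\mathbb R$, where, for a known $\sigma\in(0,1]$,
$$Y_t=Y_{t-1}+\sigma Z_t,\qquad Z_t\in[-1,1].$$
Let $\mathbf U_t=(Y_{t-1},\dots,Y_{t-d})$, and let $\mathcal F_t$ be the history up to time $t$. For $t\ge1$, the density of $Z_t$ given $\mathcal F_{t-1}$ is $f(z|\mathbf U_t)$. The starting values $Y_{1-d},\dots,Y_0$ are arbitrary, with increments at most $\sigma$ in absolute value. Write $\partial_j$ for the derivative in $u_j$ and $\|\cdot\|$ for the norm of $L^2[-1,1]$.

For an orthonormal basis $(\phi_i)_{i\ge1}$, FlexCodeTS estimates $f$ through the regressions $\beta_i(\mathbf u)=\int\phi_i(z)f(z|\mathbf u)dz$. We measure the relevance of a lag by the derivatives of these regressions, as Rosasco et al. (2013) do for a single regression.

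**Definition 1 (Importance).** Let $s$ bound the number of relevant lags. Put $G=6(s+2)^2+1$, $\mathcal T=\{d+1,\dots,T-G-1\}$ and $n=|\mathcal T|$. The importance $\iota_j\ge 0$ of lag $j$ is given by
$$\iota_j^2=\frac1n\sum_{t\in\mathcal T}\|\partial_jf(\cdot|\mathbf U_t)\|^2=\frac1n\sum_{t\in\mathcal T}\sum_{i\ge1}\big(\partial_j\beta_i(\mathbf U_t)\big)^2 .$$

Importance is computed along the observed trajectory, so it makes sense without stationarity.

Divide $[-1,1]$ into $L$ equal bins. Let $k(z,z')=L/2$ if $z$ and $z'$ share a bin, and $k(z,z')=0$ otherwise. This is the projection kernel of the histogram basis. Put
$$B_t=\operatorname{sign}(Z_t-Z_{t+1}),$$
$$\kappa_{t,g}=k(Z_t,Z_{t+g})-k(Z_t,Z_{t+g+1})-k(Z_{t+1},Z_{t+g})+k(Z_{t+1},Z_{t+g+1}).$$

**Definition 2 (Swap screening).** For $G+2\le j\le d$, let
$$\Gamma_{j,g}=\frac1{n\sigma^2}\sum_{t\in\mathcal T}\kappa_{t,g}\,B_{t-j}B_{t+g-j},\qquad \Gamma_j=\operatorname{median}(\Gamma_{j,1},\dots,\Gamma_{j,G}).$$
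Let $J^*$ consist of the $2s$ indices with the largest $\Gamma_j$, or of all indices if there are fewer. The selected set is
$$\widehat S=\Big(\{1,\dots,G+1\}\cup\bigcup_{j\in J^*}\{j-s+1,\dots,j\}\Big)\cap\{1,\dots,d\}.$$

Thus $|\widehat S|\le8(s+2)^2$. For each $g$, the values $\Gamma_{j,g}$ form one cross-correlation, which the fast Fourier transform computes. The total cost is $O(s^2T\log T)$.

The idea is as follows. Exchanging $Z_{t-j}$ and $Z_{t-j+1}$ moves $Y_{t-j}$ and leaves the rest of the path in place. The two orders are almost equally likely, so $B_{t-j}$ acts as a randomized perturbation of lag $j$. Its effect on the response is a local derivative, whose sign may depend on the other lags and average to zero. Multiplying the effects at the nearby times $t$ and $t+g$ squares this derivative. The median discards the few gaps $g$ at which the two perturbations interfere.

The selected lags are then used to forecast at times $T+1,\dots,2T$.

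**Definition 3 (Screened FlexCodeTS).** Fix a cutoff $I$, a width $h$ and a rate $\eta$. For each $J\subseteq\widehat S$ with $|J|\le s$, partition $\mathbb R^J$ into cubes of side $h$. Let $\mathbf c_t$ be the centre of the cube containing $\mathbf U_{t,J}$, and let $\mathbf x_t=(1,(\mathbf U_{t,J}-\mathbf c_t)/h)$. For $i\le I$, compute
$$\mathbf x_t^\top\Big(\mathrm{Id}+\sum_{r\le t}\mathbf x_r\mathbf x_r^\top\Big)^{-1}\sum_{r<t}\mathbf x_r\phi_i(Z_r),$$
where the sums run over times $r>T$ with $\mathbf c_r=\mathbf c_t$. Project this $I$-vector onto the ball of radius $\sqrt M$, where $M$ is an upper bound for $f$. Call the result $\widehat\beta^J_t$, and put $\widehat f^J_t=\sum_{i\le I}\widehat\beta^J_{t,i}\phi_i$. The forecast $\widehat f_t$ is the average of the $\widehat f^J_t$ with weights proportional to
$$\exp\Big(-\eta\sum_{T<r<t}\big[\|\widehat f^J_r\|^2-2\widehat f^J_r(Z_r)\big]\Big).$$

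The regression is the sequential ridge method of Vovk (2001) and Azoury and Warmuth (2001). The bracket is the empirical conditional density estimation (CDE) loss.

## 3 Theory

Two assumptions are used throughout.

**Assumption 4 (Sparsity).** There is $S\subseteq\{1,\dots,d\}$ with $|S|\le s$ such that $f(z|\mathbf u)$ depends on $\mathbf u$ only through $(u_j)_{j\in S}$.

**Assumption 5 (Bounded and smooth density).** There are $M\ge1$ and $A\in(0,1]$ such that $1/M\le f\le M$. The function $\lambda=\log f$ is twice continuously differentiable on $[-1,1]\times\mathbb R^d$ and, for all $j,l$,
$$|\partial_z\lambda|\le M,\qquad |\partial_j\lambda|,\ |\partial_j\partial_l\lambda|,\ |\partial_z\partial_j\lambda|\le A .$$

The relevant lags may be adjacent or far apart. The series may be nonstationary or transient, and no density is required of $\mathbf U_t$.

### 3.1 Selection of the important lags

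**Theorem 6.** Let Assumptions 4 and 5 hold, and let $T\ge\max\{2d,4G+4\}$. Define
$$\varepsilon^2=A^2\big(\sigma^2+L^{-2}\big)+\frac L{\sigma^2}\sqrt{\frac{\log T}T}.$$
There is a constant $C$, bounded by a universal polynomial in $s$ and $M$, such that
$$\mathbb P\big(\widehat S\text{ contains every }j\text{ with }\iota_j>C\varepsilon\big)\ge1-\frac1T .$$
In particular, if $L=\lceil1/\sigma\rceil$ and $T\ge\sigma^{-11}$, the same holds with $C\sigma$ in place of $C\varepsilon$.

The number of candidate lags enters only through $T\ge2d$. All dependence on $s$ is polynomial, so $s$ may grow as a small power of $T$ when $\sigma$ is correspondingly small.

### 3.2 Sharpness of the threshold

The threshold in Theorem 6 does not tend to zero as $T$ grows. The next result explains why, under a standard hypothesis of computational learning theory.

A *noisy parity example* for $P\subseteq\{1,\dots,m\}$ is a pair $(\mathbf x,\ell)$. Here $\mathbf x$ is uniform on $\{\pm1\}^m$, and $\ell$ equals $\prod_{i\in P}x_i$ with its sign reversed independently with probability $1/4$.

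**Assumption 7 (Sparse parities are hard).** There is no exponent $b$ such that, for every fixed $q$, an unknown set $P$ of size $q$ can be recovered from noisy parity examples in time $O_q(m^b)$ with probability at least $1/2$.

This assumption is an unproved conjecture. It is used only in the next theorem, where a procedure may read the series to polynomially many binary digits.

**Theorem 8.** For each even $s$ there is $c_s>0$ such that the following holds. Fix integers $b\ge3$ and $b'\ge1$, and let $\sigma=1/m$, $d=4m^2$ and $T=m^b$, with $m\to\infty$. Consider the task of returning $O_s(1)$ lags that include, with probability at least $2/3$, every $j$ with $\iota_j>c_s\sigma$. Under Assumption 7, there is an even $s$ for which no procedure running in time $O_s(T^{b'})$ performs this task for all series that satisfy Assumptions 4 and 5 with $A=1$ and $M=4$.

For $b\ge11$, swap screening performs the same task in near-linear time when $c_s$ is replaced by a larger constant. Hence the computational threshold has order $\sigma$, with no logarithmic gap. For $b\ge5$, exhaustive search solves the instances used in the proof (Lemma 17), so their difficulty is not due to a lack of data.

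### 3.3 Rate of convergence of screened FlexCodeTS

Forecasting requires two more conditions. The first is of the kind used by Grivol et al. (2023).

**Assumption 9 (Smoothness in the response).** The basis satisfies $\sup_{i,z}|\phi_i(z)|\le M$. For some $\gamma>1/2$ and all $\mathbf u$, $\sum_i i^{2\gamma}\beta_i(\mathbf u)^2\le M^2$.

**Assumption 10 (Range).** For some $R\ge1$, $\mathbb E\max_{0\le t\le2T}|Y_t|^s\le R^s$.

For instance, $R=O(\log T)$ when the $Y_t$ have uniformly bounded exponential moments.

**Theorem 11.** Assume the conditions of Theorem 6, with $C$ and $\varepsilon$ as there, and Assumptions 9 and 10. Choose
$$h=\min\Big\{1,\frac{R^s\log T}T\Big\}^{\frac{\gamma}{4\gamma+2+s\gamma}},\qquad I=\lceil h^{-2/\gamma}\rceil,\qquad\eta=\frac1{8M^2I}.$$
Then, for a constant $C'$ depending only on $s$ and $M$,
$$\mathbb E\Big[\frac1T\sum_{t=T+1}^{2T}\|\widehat f_t-f(\cdot|\mathbf U_t)\|^2\Big]\le C'\Big(\frac{R^s\log T}T\Big)^{\frac{4\gamma}{4\gamma+2+s\gamma}}+4M\,\mathbb P\Big(\min_{j\in S}\iota_j\le C\varepsilon\Big).$$
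Screening and all $T$ forecasts together take $O_s(T^{3/2})$ operations and basis evaluations.

The exponent is the usual one for $s$ known covariates with two derivatives and a response with smoothness $\gamma$. It holds with up to $T/2$ candidate lags.

## 4 Examples

**A pure interaction.** For any set $S$ of $s$ lags, let $\theta=\sum_{j\in S}u_j$ and
$$f(z|\mathbf u)=\frac12+\frac1{40}\big[\cos(\pi z)\cos\theta+\cos(2\pi z)\sin\theta\big].$$
Assumption 5 holds with $A=1$ and $M=4$. The series is a nonstationary martingale, so the conditional mean of its increments reveals nothing. If the $u_j$ were independent and uniform modulo $2\pi$, the response would be independent of any $s-1$ of them.

By orthogonality of the two cosines, $\iota_j=1/40$ for every $j\in S$ on every trajectory. Thus $S\subseteq\widehat S$ with probability at least $1-1/T$, provided $1/\sigma$ exceeds a polynomial in $s$, $L=\lceil1/\sigma\rceil$ and $T\ge\max\{2d,\sigma^{-11}\}$.

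**Unknown horizons.** The series of interest need not itself be persistent. If $Z_t$ is a bounded return, then $Y_{t-j}-Y_{t-l}$ is the return accumulated over a past window. Theorem 6 therefore covers return densities that satisfy Assumption 5 and depend on a few accumulated returns, in the spirit of the multi-horizon volatility models of Müller et al. (1997). The important lags are then endpoints of the unknown windows.

## 5 Conclusions

Strong correlation between neighbouring lags is usually regarded as an obstacle to selecting them. Under Assumptions 4 and 5, it allows important lags to be found in near-linear time, through interactions of any order and without mixing. If sparse parities are hard, the smallest importance that efficient procedures can handle has the order of the step size.

The results concern one series with bounded increments. They do not cover exogenous variables, Gaussian increments, or a strong effect of a single past increment as in GARCH. The powers of $s$ and $1/\sigma$ have not been optimized, and the method has not been evaluated on data.

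## Appendix A. Proofs

### A.1 Proof of Theorem 6

**Notation 12.** In this subsection, $C$, $1/c$ and the constants in $O(\cdot)$ are bounded by universal polynomials in $s$ and $M$. They may change from line to line.

Since $\iota_j\le A\sqrt M$ and $\varepsilon\ge A\sigma$, the theorem is trivial unless
$$\sigma\le\frac1{s(G+2)^2},\tag{1}$$
which we assume. Note that $n\ge T/4$. *With high probability* means with probability at least $1-(10GT^2)^{-1}$. The logarithm of the inverse failure probability is then $O(\log T)$.

Condition on the starting values. On paths with increments at most $\sigma$ in absolute value, the density of $(Y_1,\dots,Y_T)$ is
$$p(y)=\sigma^{-T}\prod_{r=1}^Tf(z_r|\mathbf u_r).$$
Let $S_0=S\cup\{0,1\}$ and $\Delta=S_0-S_0$, so that $|\Delta|\le(s+2)^2$. Factor $r$ involves only the values $y_{r-l}$ with $l\in S_0$. Hence no factor involves both $y_a$ and $y_b$ unless $a-b\in\Delta$.

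The *swap at $a$* replaces $y_a$ by $y_{a-1}+y_{a+1}-y_a$. It exchanges $z_a$ and $z_{a+1}$, and it preserves Lebesgue measure and the support of $p$. Swaps at sites at least two apart commute.

Fix $j\in\{G+2,\dots,d\}$. Call $g\in\{1,\dots,G\}$ *good* if none of $g$, $g+j$ and $g-j$ lies in $\Delta$. At most $3(s+2)^2$ gaps are not good, so good gaps form a strict majority. With $\partial_{d+1}=0$, define
$$a_t(z)=(\partial_j-\partial_{j+1})\lambda(z,\mathbf U_t),\qquad v_t=(\partial_j-\partial_{j+1})f(\cdot|\mathbf U_t)=a_t\,f(\cdot|\mathbf U_t),$$
$$V_j^2=\frac1n\sum_{t\in\mathcal T}\|v_t\|^2,\qquad W_t=\kappa_{t,g}B_{t-j}B_{t+g-j},$$
$$w_t=|Z_{t-j}-Z_{t-j+1}|\,|Z_{t+g-j}-Z_{t+g-j+1}|.$$
Then $|W_t|\le L$ and $0\le w_t\le4$. Also, $w_t$ is $\mathcal F_{t-1}$-measurable, because $j\ge g+2$.

**Lemma 13 (Two swaps).** Let $d<t<T$ and $\tau=t-j$. For $\omega\in\{\pm1\}^2$, let $H_t(\omega)$ be the change in $\log p(Y)$ caused by swapping at $t$ if $\omega_1=-1$ and at $\tau$ if $\omega_2=-1$. Then
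$$\mu_t:=\frac{\sum_\omega\omega_1\omega_2e^{H_t(\omega)}}{\sum_\omega e^{H_t(\omega)}}=\frac\sigma4(Z_\tau-Z_{\tau+1})\big(a_t(Z_t)-a_t(Z_{t+1})\big)+O(A\sigma^2).$$

*Proof.* Consider a single swap, at $a$. It moves $y_a$ by at most $2\sigma$. Apart from factors $a$ and $a+1$, it affects at most $s$ factors, and changes the logarithm of each by at most $2A\sigma$. The contribution of factors $a$ and $a+1$ changes from
$$\lambda(z_a,\mathbf u_a)+\lambda(z_{a+1},\mathbf u_{a+1})\quad\text{to}\quad\lambda(z_{a+1},\mathbf u_a)+\lambda(z_a,\mathbf u'_{a+1}),$$
where $\mathbf u'_{a+1}$ is the lag vector after the swap. Both $\mathbf u_{a+1}$ and $\mathbf u'_{a+1}$ are within $\sigma$ of $\mathbf u_a$ in every coordinate, so this change is at most $2sA\sigma$. Therefore $|H_t|\le8sA\sigma\le1$. Expanding the exponentials gives
$$\mu_t=\frac14\sum_\omega\omega_1\omega_2H_t(\omega)+O(A^2\sigma^2).$$

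The sum is a mixed second difference. Only factors that involve both $y_t$ and $y_\tau$ contribute to it. At most $s$ of these have index $r>t+1$. In each of them $z_r$ is unchanged and two lags move, so each contributes at most $4A\sigma^2$ in absolute value.

Factors $t$ and $t+1$ remain. The swap at $\tau$ adds $-\sigma(Z_\tau-Z_{\tau+1})$ to $y_\tau$, which is lag $j$ of factor $t$ and lag $j+1$ of factor $t+1$. Expand to first order, and evaluate all derivatives at $\mathbf U_t$. With an error $O(A\sigma^2)$, these two factors contribute
$$\sigma(Z_\tau-Z_{\tau+1})\big[\partial_j\lambda(Z_t,\mathbf U_t)+\partial_{j+1}\lambda(Z_{t+1},\mathbf U_t)\big]$$
to $H_t(1,1)-H_t(1,-1)$. Their contribution to $H_t(-1,1)-H_t(-1,-1)$ is the same with $Z_t$ and $Z_{t+1}$ exchanged. Subtracting proves the claim. ∎

**Lemma 14 (Factorization and concentration).** If $g$ is good, then with high probability
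$$\Big|\sum_{t\in\mathcal T}\big(W_t-W_t\mu_t\mu_{t+g}\big)\Big|\le CL\sqrt{T\log T}.$$

*Proof.* The four sites in $Q_t=\{t,\,t-j,\,t+g,\,t+g-j\}$ are at least two apart, because $g\notin\Delta$ and $j\ge g+2$. Their swaps generate a group indexed by $\omega\in\{\pm1\}^4$. Let $\mathcal G_t$ be its invariant $\sigma$-field. Given $\mathcal G_t$, the path is distributed on its orbit with weights proportional to $p$.

Each of the four swaps reverses the sign of $W_t$. Since $g$ is good, no factor of $p$ involves both a site in $\{t,t-j\}$ and a site in $\{t+g,t+g-j\}$. The change in $\log p$ is thus $H_t(\omega_1,\omega_2)+H_{t+g}(\omega_3,\omega_4)$, and
$$\mathbb E[W_t|\mathcal G_t]=W_t\mu_t\mu_{t+g}.$$

Put $\xi_t=W_t-W_t\mu_t\mu_{t+g}$. Then $|\xi_t|\le2L$, and $\xi_t$ depends only on the values $Y_b$ with $b\in Q_t+\Delta$. If $Q_{t'}$ does not meet $Q_t+\Delta$, then $\xi_t$ is $\mathcal G_{t'}$-measurable.

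Join distinct $t$ and $t'$ when these sets meet. The resulting graph has degree at most $16|\Delta|$, so it has a proper colouring with $16|\Delta|+1$ colours. Within a colour class, each $\xi_t$ has mean zero given all the others. Each class is therefore a martingale difference sequence. Apply Azuma's inequality to each class and add the bounds. ∎

**Lemma 15 (Averaging over the responses).** If $g$ is good, then with high probability
$$\frac1{n\sigma^2}\sum_{t\in\mathcal T}W_t\mu_t\mu_{t+g}=\frac1{4n}\sum_{t\in\mathcal T}w_t\|v_t\|^2+O(A\sigma V_j+\varepsilon^2).$$

*Proof.* Write $\kappa=\kappa_{t,g}$, and put
$$\alpha=a_t(Z_t)-a_t(Z_{t+1}),\qquad\alpha'=a_t(Z_{t+g})-a_t(Z_{t+g+1}).$$
Since $\sup_z|a_{t+g}(z)-a_t(z)|=O(A\sigma)$, Lemma 13 gives
$$\sigma^{-2}W_t\mu_t\mu_{t+g}=X_t+O(E_t),$$
where
$$X_t=\frac{w_t}{16}\kappa\alpha\alpha',\qquad E_t=A\sigma|\kappa|\big(|\alpha|+|\alpha'|+A\sigma\big).$$

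Given $\mathcal F_{t-1}$, let $\mathbb E^\circ$ denote the expectation when $Z_t,\dots,Z_{t+g+1}$ are independent with density $f(\cdot|\mathbf U_t)$. The log-ratio of their true conditional density to this product density is at most $s(G+2)^2A\sigma$ in absolute value. By (1), the ratio is $1+O(A\sigma)$ and is at most $e$.

Let $\Pi$ be the projection with kernel $k$, and let $\Phi$ be the vector of orthonormal histogram functions. Then
$$\kappa=\big\langle\Phi(Z_t)-\Phi(Z_{t+1}),\,\Phi(Z_{t+g})-\Phi(Z_{t+g+1})\big\rangle .$$
Because $\mathbb E^\circ a_t(Z_t)=\int v_t=0$,
$$\mathbb E^\circ\big[(\Phi(Z_t)-\Phi(Z_{t+1}))\alpha\big]=2\int\Phi\,v_t .$$
The two pairs of responses are disjoint, since $g\ge2$. Hence $\mathbb E^\circ[\kappa\alpha\alpha']=4\|\Pi v_t\|^2$.

Next, $k\ge0$ and $\int k(z,z')dz'=1$. The $\mathbb E^\circ$-mean of $|\kappa|$ given either pair is therefore at most $4M$. It follows that $\mathbb E^\circ[|\kappa|(|\alpha|+|\alpha'|)]\le C\|v_t\|$. Using also $|\alpha'|\le4$, we obtain
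$$\mathbb E[X_t|\mathcal F_{t-1}]=\frac{w_t}4\|\Pi v_t\|^2+O(A\sigma\|v_t\|),$$
$$\mathbb E[E_t|\mathcal F_{t-1}]\le CA\sigma\big(\|v_t\|+A\sigma\big).$$

The variables $X_t$ and $E_t$ are $O(L)$ and $\mathcal F_{t+G+1}$-measurable. Apply Azuma's inequality within each residue class of $t$ modulo $G+2$. With high probability, their averages are within $CL\sqrt{\log T/T}$ of the averages of their conditional means.

Finally, $v_t$ is $CA$-Lipschitz in $z$, so
$$\|v_t\|^2-\|\Pi v_t\|^2=\|v_t-\Pi v_t\|^2\le CA^2L^{-2}.$$
The bound $n^{-1}\sum_t\|v_t\|\le V_j$ completes the proof. ∎

The weights $w_t$ may depend on $v_t$ in an unknown way. The next lemma shows that they cannot hide the signal, because $v_t$ changes slowly.

**Lemma 16 (Removing the weights).** With high probability,
$$V_j^2\le\frac Cn\sum_{t\in\mathcal T}w_t\|v_t\|^2+CA^2\Big(\sigma^2+\frac{\log T}T\Big).$$

*Proof.* Let $t_1<\dots<t_N$ be every $(G+2)$-th element of $\mathcal T$, starting from the first. Let $e_i$ be the indicator of $\{w_{t_i}\ge(8M)^{-2}\}$. Since $f\le M$,
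$$\mathbb P\big(|Z_r-Z_{r+1}|<1/(8M)\,\big|\,\mathcal F_r\big)\le\frac14 .$$
The $e_i$ depend on successive disjoint time intervals, so $\mathbb P(e_i=1|e_1,\dots,e_{i-1})\ge1/2$.

Define $q_0=0$ and $q_i=\max\{q_{i-1}+1-4e_i,0\}$. Conditionally on $e_1,\dots,e_{i-1}$, direct calculation gives
$$\mathbb E\,e^{q_i/4}\le0.88\,e^{q_{i-1}/4}+1,\qquad\mathbb E\,q_i^3-q_{i-1}^3\le31-q_{i-1}^2 .$$
The first inequality bounds the unconditional mean of $e^{q_i/4}$ by $9$. Thus $\max_iq_i\le C\log T$ with high probability. Apply Azuma's inequality to the martingale part of $q_i^3$, stopped when $q_i$ exceeds this level. The second inequality then gives, with high probability,
$$q_N\le C\log T,\qquad\sum_{i<N}q_i^2\le31N+C\sqrt N(\log T)^{5/2}\le CT.\tag{2}$$

Put $x_i=\|v_{t_i}\|\le CA$. By Assumption 5, $\|v_t-v_{t'}\|\le\zeta:=CA\sigma$ whenever $|t-t'|\le G+2$. In particular, $x_i^2-x_{i+1}^2\le2\zeta x_i$. Since $1-4e_i\le q_i-q_{i-1}$, summation by parts yields
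$$\begin{aligned}\sum_ix_i^2(1-4e_i)&\le x_N^2q_N+\sum_{i<N}q_i(x_i^2-x_{i+1}^2)\\&\le x_N^2q_N+\frac12\sum_ix_i^2+2\zeta^2\sum_{i<N}q_i^2 .\end{aligned}$$
By (2),
$$\sum_ix_i^2\le8\sum_ie_ix_i^2+CA^2(\log T+\sigma^2T).$$
To finish, use $e_i\le64M^2w_{t_i}$ and $nV_j^2\le2(G+2)\sum_i(x_i^2+\zeta^2)$. ∎

*Proof of Theorem 6.* There are at most $GT$ pairs $(j,g)$. With probability at least $1-1/T$, the conclusions of Lemmas 14–16 therefore hold for every $j$ and every gap that is good for $j$. On this event,
$$\Gamma_{j,g}=\frac1{4n}\sum_{t\in\mathcal T}w_t\|v_t\|^2+O(A\sigma V_j+\varepsilon^2).$$
Apply Lemma 16, and absorb $A\sigma V_j$ by the inequality of arithmetic and geometric means. This gives
$$cV_j^2-C\varepsilon^2\le\Gamma_{j,g}\le CV_j^2+C\varepsilon^2 .$$
Good gaps form a majority, so the median $\Gamma_j$ satisfies the same bounds.

If neither $j$ nor $j+1$ belongs to $S$, then $V_j=0$ and $\Gamma_j\le C\varepsilon^2$. At most $2s$ indices are not of this kind. Consequently, every $j$ with $V_j>C_1\varepsilon$ belongs to $J^*$, where $C_1=(2C/c)^{1/2}$.

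Now let $\iota_j>sC_1\varepsilon$, so that $j\in S$. If $j\le G+1$, then $j\in\widehat S$. Otherwise, let $r\le s$ be the smallest positive integer with $j+r\notin S$. Then
$$\partial_jf=\sum_{i=0}^{r-1}(\partial_{j+i}-\partial_{j+i+1})f,$$
so $\iota_j\le\sum_{i<r}V_{j+i}$. Some $j+i$ with $0\le i<s$ thus belongs to $J^*$, and $j\in\widehat S$.

For the last statement, $T\ge\sigma^{-11}$ gives $\sqrt{\log T/T}\le CT^{-5/11}\le C\sigma^5$. With $L=\lceil1/\sigma\rceil$, it follows that $\varepsilon\le C\sigma$. ∎

### A.2 Proof of Theorem 8

Let $s=2q$. Take a prime $p\in[m,2m]$, and put
$$l_i=1+2p(i-1)+\big((i-1)^2\bmod p\big),\qquad1\le i\le m.$$
These integers are smaller than $d=4m^2$ and at least two apart. Their nonzero differences are all distinct (Erdős and Turán, 1941).

Let $\psi$ be a smooth, compactly supported function with $\psi(z)=z$ on $[-1,1]$. For $P\subseteq\{1,\dots,m\}$ with $|P|=q$, define
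$$f_P(z|\mathbf u)=\frac12+\frac{\delta z}4\prod_{i\in P}\psi\Big(\frac{u_{l_i}-u_{l_i+1}}\sigma\Big),\qquad\delta=\delta_q\sigma^2 .$$
Start the series from $Y_{1-d}=0$, with independent uniform $Z_{2-d},\dots,Z_0$. Along the trajectory, the product equals $\prod_{i\in P}Z_{t-l_i}$.

**Lemma 17 (The hard family).** If $\delta_q\in(0,1]$ is small enough, then $f_P$ satisfies Assumptions 4 and 5 with $A=1$ and $M=4$. Put $c_s=\delta_q3^{-q/2}/4$. With probability tending to one, $\iota_{l_i}>c_s\sigma$ for all $i\in P$. If $b\ge5$, exhaustive search recovers $P$ with probability tending to one.

*Proof.* The derivatives of $f_P-1/2$ of order at most two, including order zero, are $O_q(\delta/\sigma^2)=O_q(\delta_q)$. This proves the first claim.

Since $f_P(z|\mathbf u)+f_P(-z|\mathbf u)=1$, the variables $|Z_t|$ are independent and uniform on $[0,1]$. For $i\in P$,
$$\iota_{l_i}^2=\frac23\Big(\frac\delta{4\sigma}\Big)^2\,\frac1n\sum_{t\in\mathcal T}\prod_{i'\in P\setminus\{i\}}Z_{t-l_{i'}}^2 .$$
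Each $|Z_r|$ enters at most $q$ terms. By McDiarmid's inequality, the average tends to $3^{-(q-1)}$ in probability. This proves the second claim.

For the third, maximize $n^{-1}\sum_tZ_t\prod_{i\in P'}Z_{t-l_i}$ over sets $P'$ of size $q$. By Azuma's inequality, this statistic equals
$$\frac\delta{6n}\sum_{t\in\mathcal T}\prod_{i\in P}Z_{t-l_i}\prod_{i\in P'}Z_{t-l_i}+O_P\Big(\sqrt{\frac{\log m}n}\Big)$$
uniformly in $P'$. For $b\ge5$, the remainder is $o_P(\delta)$. By McDiarmid's inequality, the first term is $\frac\delta6(3^{-q}+o_P(1))$ when $P'=P$. Uniformly over $P'\ne P$, taking absolute values bounds it by $\frac\delta6(\frac343^{-q}+o_P(1))$. ∎

**Lemma 18 (Simulation).** A trajectory of length $T$ from $f_P$ can be generated from noisy parity examples for $P$, without knowing $P$, in expected time $O(mT)$.

*Proof.* Declare each time $t\ge1$ *active* independently with probability $\delta$. The model can be described as follows. At inactive times, $Z_t$ is uniform. At active times, it has density $\frac12(1+\frac z2\prod_{i\in P}Z_{t-l_i})$.

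We generate the values only when they are needed. Process the active times in increasing order. At an active time $t$, do the following.

1. For each $i$ such that $Z_{t-l_i}$ already has a value, draw a new independent sign with mean $Z_{t-l_i}$.
2. Draw examples $(\mathbf x,\ell)$ until the corresponding coordinates of $\mathbf x$ agree with all these signs.
3. For each remaining $i$, draw $Z_{t-l_i}$ from the density $(1+x_iz)/2$.
4. Draw $Z_t$ from the density $(1+\ell z)/2$, and discard the example and the signs.

At the end, give independent uniform values to all unassigned $Z_r$.

The values assigned in step 3 are independent and uniform, given those assigned before. This agrees with the model, since they belong to inactive times on which no earlier active value depends. Given all values assigned up to step 3, the $x_i$ are independent with means $Z_{t-l_i}$. The conditional mean of $\ell$ is then $\frac12\prod_{i\in P}Z_{t-l_i}$, so step 4 also agrees with the model. By induction, the trajectory has the required law.

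Let $N_t$ be the number of signs in step 1. Step 2 takes $2^{N_t}$ examples on average. An earlier active time $t'$ contributes to $N_t$ only if $t-t'$ equals some $l_i$ or some $l_i-l_{i'}$. There are at most $m^2$ such times $t'$. Each contributes at most two, because the differences are distinct. As $\delta m^2\le1$,
$$\mathbb E\,2^{N_t}\le(1+3\delta)^{m^2}\le e^3 .$$
Each active time therefore costs $O(m)$ on average. ∎

*Proof of Theorem 8.* Suppose that a procedure of the stated kind exists for every even $s$. Given noisy parity examples with $|P|=q$, generate a trajectory by Lemma 18, stopping if the time exceeds $100$ times the bound on its mean. The simulation needs only sums and comparisons of uniform variables. It can thus be carried out to polynomially many digits with negligible error.

Run the procedure with $s=2q$. By Lemma 17, its output contains $\{l_i:i\in P\}$ with probability at least $2/3-0.01-o(1)$. The output has $O_q(1)$ elements, which leaves $O_q(1)$ candidates for $P$. Testing their correlations with $\ell$ on $O_q(1)$ new examples identifies $P$ with probability at least $0.99$.

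For large $m$, the overall probability of success exceeds $1/2$. The running time is polynomial in $m$ with an exponent that does not depend on $q$. This contradicts Assumption 7. ∎

### A.3 Proof of Theorem 11

We use two deterministic bounds from Cesa-Bianchi and Lugosi (2006, Theorem 11.8 and Proposition 3.1).

**(a)** Consider $N$ rounds with features in $\mathbb R^D$ of squared norm at most $D$, and responses bounded by $M$. The total squared error of the sequential ridge method exceeds that of any fixed vector $\mathbf w$ by at most $|\mathbf w|^2+DM^2\log(1+N)$.

**(b)** Suppose that $e^{-\eta\cdot\text{loss}}$ is concave in the prediction. Then the exponentially weighted average of $K$ experts has total loss at most $\eta^{-1}\log K$ above that of each expert.

*Proof of Theorem 11.* Here constants depend only on $s$ and $M$. Let $\beta_t=(\beta_i(\mathbf U_t))_{i\le I}$ and $\varphi_t=(\phi_i(Z_t))_{i\le I}$. The event $\mathcal E=\{S\subseteq\widehat S\}$ belongs to $\mathcal F_T$. For a bounded predictable sequence $\mathbf b=(\mathbf b_t)$, the identity $\mathbb E[\varphi_t|\mathcal F_{t-1}]=\beta_t$ gives
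$$\mathcal R(\mathbf b):=\mathbb E\Big[\mathbb I_{\mathcal E}\sum_{t=T+1}^{2T}|\mathbf b_t-\beta_t|^2\Big]=\mathbb E\Big[\mathbb I_{\mathcal E}\sum_{t=T+1}^{2T}\big(|\mathbf b_t-\varphi_t|^2-|\beta_t-\varphi_t|^2\big)\Big].\tag{3}$$

Consider $J=S$. Let $\widetilde\beta_t$ be the first-order Taylor approximation of $\beta_t$ at the centre $\mathbf c_t$. By Assumption 5 and Bessel's inequality, $|\widetilde\beta_t-\beta_t|\le Ch^2$. For the same reason, the squared norms of its $I$ coefficient vectors in each cube sum to at most $C$.

By (a), the ridge predictions have total squared error at most $CI\log T$ above that of $\widetilde\beta$ in each visited cube. At most $(2\max_t|Y_t|/h+2)^s$ cubes are visited, and this number has mean at most $C(R/h)^s$. Since $|\beta_t|\le\sqrt M$, projection does not increase the distance to $\beta_t$. Hence (3) gives
$$\mathcal R(\widehat\beta^S)\le CTh^4+CI(R/h)^s\log T .$$

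The empirical CDE loss of expert $J$ equals $|\widehat\beta^J_t-\varphi_t|^2-|\varphi_t|^2$. On the ball of radius $\sqrt M$, the distance to $\varphi_t$ is at most $2M\sqrt I$. The concavity in (b) therefore holds for $\eta=1/(8M^2I)$. The number of experts is bounded in terms of $s$, so aggregation adds at most $CI$ to $\mathcal R$.

Truncation at $I$ adds at most $M^2I^{-2\gamma}$ per forecast, by Assumption 9. Off $\mathcal E$, each loss is at most $4M$, because both $\widehat f_t$ and $f(\cdot|\mathbf U_t)$ have norm at most $\sqrt M$. The expected average loss is thus at most
$$C\Big(h^4+I^{-2\gamma}+\frac{I}{h^s}\,\frac{R^s\log T}T\Big)+4M\,\mathbb P(\mathcal E^c).$$
Theorem 6 bounds $\mathbb P(\mathcal E^c)$ by $1/T$ plus the probability in the statement. Substituting $h$ and $I$ gives the rate.

Finally, $\gamma>1/2$ implies $I\le2\sqrt T$, and each forecast takes $O_s(I)$ operations. ∎
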